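# When Posted Exit Prices Suffice: An Exact Characterization of Incentive Compatibility in Dynamic Mechanisms With Exit Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a finite-horizon principal-agent problem in which the agent reports a one-dimensional Markov state and may exit in any period. Zhang and Zhu build the report-dependent payments from the allocation rule alone, steer the exit time with a posted price, and give a sufficient condition for incentive compatibility. We give a necessary and sufficient condition for one set of report-dependent payments to be incentive compatible under every posted price. We assume differentiable, non-decreasing utilities and stochastically monotone transitions with positive densities and bounded scores. The allocation rule need only be measurable and may affect the transitions. The central condition is that the gap between the two potential functions must be a Markov chain on its own. The earlier sufficient condition forces this gap to vanish. When allocations do not affect transitions, the characterization reduces to three conditions on two consecutive periods. In that case, if fixed payments make an exiting agent truthful, then at almost every single posted price incentive compatibility forces history-independent exit thresholds. In a linear-quadratic case study we find the optimal mechanism that is incentive compatible under every posted price, and the exact cost of this requirement.

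**Keywords:** dynamic mechanism design · optimal stopping · posted prices

## 1 Introduction

Mechanism design asks which outcomes a principal can obtain from an agent who holds private information. In a long-term relationship that information changes, and the agent can often walk away. A subscriber chooses a service level each month and also chooses when to cancel. These decisions interact, because today's report changes the terms on which he can later stay or leave.

Zhang and Zhu (2019) proposed a design that separates the two decisions. Two potential functions, computed from the allocation rule, determine what the agent is paid for his report when he continues and when he stops. A posted price, which depends only on the date of exit, then selects the exit thresholds. The principal can thus change her exit policy without touching the rest of the contract. Their main result (Proposition 2, with the potential functions of Proposition 3) is a sufficient condition for this design to be dynamically incentive compatible.

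We determine exactly when this separation works. Call a mechanism *uniformly incentive compatible* if truthful reporting is optimal under every posted price. Our assumptions are stated in Section 3.1: utility is differentiable and non-decreasing in the state, and transitions are stochastically monotone with positive densities and bounded scores. Under them we prove the following.

1. Theorem 1 characterizes the allocation rules that admit uniformly incentive compatible payments, allowing allocations to affect future states. The gap $Y_t$ between the two potential functions is in general a function of the entire history. We show that it must be a Markov chain by itself. Together with two monotonicity conditions this is also sufficient. The sufficient condition of Zhang and Zhu can hold only when $Y\equiv0$ (Remark 1).
2. Theorem 2 treats transitions that do not depend on allocations. Whatever the horizon, the characterization then involves only two consecutive periods. It also characterizes when posted prices alone can implement every threshold rule.
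3. Theorem 3 shows, for the same transitions, that a similar restriction is present at a single price. Fix payments under which an exiting agent is truthful. Outside a null set of posted prices, incentive compatibility forces the exit thresholds to be independent of the history.
4. Proposition 1 solves the principal's problem under uniform incentive compatibility, for a given threshold rule, in a linear-quadratic example.

The main difficulty is necessity. Varying a future posted price varies the strike of an option that the agent holds. Differentiating his envelope condition in the strike gives an integral equation, in the current report, for the probability of a future exit. Solutions of this equation for nested exit events cannot cross. Hence any two exit regions are ordered in the same way after every history, and this yields the Markov property.

### 1.1 Related Work

Implementability of a static allocation rule is characterized by cyclic monotonicity (Rochet 1987). For regular Markov environments, Pavan, Segal and Toikka (2014, Theorem 3) characterize incentive compatibility by an envelope formula and *integral monotonicity*. The monotonicity conditions below take their form from that paper. Yoon (2021) applies it to the timing of a sale, and Tian (2026) studies reports coupled with hidden actions. Integral monotonicity concerns one choice rule, with payments tailored to that rule. It does not say when a single system of payments can serve all exit rules.

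Kruse and Strack (2015) consider an agent who only decides when to stop. Under dynamic single crossing, they show that posted prices implement exactly the cut-off rules. Formula (13) below is their backward construction of the price. Corollary 2 and Theorem 2 identify when all cut-off rules remain implementable in this way once the agent is also screened in every period. Zhang and Zhu (2023) allow several agents and history-dependent exit payments. They obtain sufficient conditions, which become necessary under an additional hypothesis when exiting types are indifferent.

Related restrictions arise from other robustness requirements. With independent types, Mirrokni, Paes Leme, Tang and Zuo (2020) obtain incentive compatibility without knowledge of the future by making each period's expected utility independent of past reports. Kangas (2026) shows that payoff identities in repeated games survive strategic exit only if they hold stage by stage. Our proofs use the envelope theorem of Milgrom and Segal (2002), and the idea of recovering probabilities by differentiating option values in the strike (Breeden and Litzenberger 1978).

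### 1.2 Organization

Sections 2 and 3 describe the environment and the agent's problem. Section 4 defines the notions of implementability. Section 5 states the characterizations, Section 6 contains the case study, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Dynamic Environment

We use the model of Zhang and Zhu (2019). A principal (she) and an agent (he) interact in periods $t=1,\dots,T$, where $T\ge2$. In period $t$ the agent privately observes a state $\theta_t$ in a compact interval, which we normalize to $[0,1]$. He sends a report $r\in[0,1]$ and decides whether to stop.

Let $H_t=[0,1]^t$ be the set of report histories, and write $hr\in H_t$ for $h\in H_{t-1}$ followed by $r$. The value of a function $G$ at $h\theta$ is also written $G(\theta|h)$. We call $G$ *history-free* if it does not depend on $h$. Monotonicity, continuity and the derivative $G'$ refer to the last argument $\theta$.

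A mechanism $(\alpha,\phi,\xi,\rho)$ consists of measurable allocation rules $\alpha_t:H_t\to A_t$, bounded Borel payment rules $\phi_t,\xi_t:H_t\to\mathbb R$, and a *posted price* $\rho\in\mathbb R^{T-1}$. We set $\rho_T=0$. After the reports $hr$, the agent receives the allocation $\alpha_t(hr)$. He is paid $\phi_t(hr)$ if he continues and $\xi_t(hr)+\rho_t$ if he stops. He must stop by period $T$.

### 2.1 Markovian Dynamics

The first state has density $f_1$. The law of $\theta_{t+1}$ depends on the true state $\theta_t$ and on the allocations made so far. Given $\alpha$, these allocations are determined by the reports, so we write the density as $f_{t+1}(z|\theta;hr)$. The dynamics are *exogenous* if this density does not depend on the allocations.

For a bounded Borel function $G$ on $H_{t+1}$, let

$$P_tG(\theta,r|h)=\int_0^1G(z|hr)\,f_{t+1}(z|\theta;hr)\,dz,\qquad E_tG(\theta|h)=P_tG(\theta,\theta|h).$$

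Thus $P_tG$ is the expectation of an agent in state $\theta$ who reports $r$, and $E_tG$ is that of a truthful agent. A dot denotes the partial derivative in the true state, with the report held fixed. We write $\dot P_tG$ for this derivative of $P_tG$, and put $\dot E_tG(\theta|h)=\dot P_tG(\theta,\theta|h)$.

## 3 Dynamic Principal-Agent Problem

The agent maximizes the expected sum of his utilities $u_t(\theta_t,a_t)$ and payments up to exit. Discount factors are absorbed into $u_t,\phi_t,\xi_t$. Put $v_t(\theta,r|h)=u_t(\theta,\alpha_t(hr))$.

### 3.1 Main Assumptions

The following assumptions hold throughout, for some constant $L$.

**Assumption 1.** Each $u_t$ is bounded, jointly measurable and differentiable in the state, with $0\le\dot u_t\le L$.

**Assumption 2.** All densities are positive and jointly measurable. Each $f_{t+1}$ is differentiable in the current state, with $|\dot f_{t+1}|\le Lf_{t+1}$.

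**Assumption 3.** For fixed allocations, the law of $\theta_{t+1}$ is non-decreasing in $\theta_t$ in the sense of first-order stochastic dominance.

Monotone utility, full support and stochastic dominance are also assumed in Proposition 3 of Zhang and Zhu (2019). The bound on the score $\dot f/f$ is an additional regularity condition. We do not need their single crossing assumption on the mechanism.

Assumption 2 gives $|\dot f_{t+1}(z|\theta;hr)|\le Le^Lf_{t+1}(z|0;hr)$, so we may differentiate under the integral. We obtain

$$|\dot P_tG|\le L\,P_t|G|,\qquad \dot P_tG\ge0\ \text{ if $G$ is non-decreasing}.\tag{1}$$

In particular, $\dot P_tG=0$ if $G$ does not depend on its last argument.

### 3.2 Optimal Stopping Rule

The payoffs from stopping (before the posted price) and from continuing are

$$\begin{aligned}U^S_t(\theta,r|h)&=v_t(\theta,r|h)+\xi_t(hr),\\ U^\rho_t(\theta,r|h)&=v_t(\theta,r|h)+\phi_t(hr)+P_tV^\rho_{t+1}(\theta,r|h).\end{aligned}\tag{2}$$

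Put $S_t(\theta|h)=U^S_t(\theta,\theta|h)$ and $B^\rho_t(\theta|h)=U^\rho_t(\theta,\theta|h)-S_t(\theta|h)$. The value $V^\rho_t$ of a truthful agent is defined by

$$V^\rho_T=S_T,\qquad V^\rho_t=S_t+\max\{\rho_t,B^\rho_t\}\quad(t<T).\tag{3}$$

His earliest optimal exit time $\tau^*$ is the first $t$ with $B^\rho_t\le\rho_t$, or $T$ if there is none. Note that $U_t^\rho$ and $B_t^\rho$ depend only on the later prices $\rho_{t+1},\dots,\rho_{T-1}$.

## 4 Implementability

**Definition 1.** The rules $(\alpha,\phi,\xi)$ are *dynamically incentive compatible (DIC) at $\rho$* if, for all $t,h,\theta,r$,

$$V^\rho_t(\theta|h)\ge\max\{U^S_t(\theta,r|h)+\rho_t,\ U^\rho_t(\theta,r|h)\},\tag{4}$$

where the last term is omitted for $t=T$. They are *uniformly DIC* if they are DIC at every $\rho$.

Condition (4) is the one-shot Bellman condition of Zhang and Zhu. By backward induction it excludes every profitable joint deviation in reporting and stopping.

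Uniform DIC has a second interpretation. A deterministic outside payoff received upon exit acts as a shift of $\rho$. Uniform DIC therefore says that the agent is truthful whatever his schedule of outside payoffs may be.

**Lemma 1.** *The rules are uniformly DIC if and only if, for all $h,\theta,r,\rho$,*

$$U^S_t(\theta,\theta|h)\ge U^S_t(\theta,r|h)\qquad(t\le T),\tag{5}$$

$$U^\rho_t(\theta,\theta|h)\ge U^\rho_t(\theta,r|h)\qquad(t<T).\tag{6}$$

*Proof.* Together, (5) and (6) imply (4). Conversely, (4) is (5) when $t=T$. For $t<T$, the functions $U_t^S$ and $U^\rho_t$ are bounded and do not depend on $\rho_t$. Taking $\rho_t$ large in (4) gives (5), and taking $-\rho_t$ large gives (6). ∎

We use the envelope theorem in the following form (Milgrom and Segal 2002, Theorem 2).

**Lemma 2.** *Let $w(\theta,r)$ be differentiable in $\theta$, with $\dot w$ uniformly bounded. If $w(\theta,\theta)\ge w(\theta,r)$ for all $\theta,r$ in an interval $J$, then*
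$$w(\theta,\theta)-w(\theta',\theta')=\int_{\theta'}^\theta\dot w(y,y)\,dy\qquad(\theta',\theta\in J).$$

### 4.1 Threshold Rule

**Definition 2.** Given $(\alpha,\phi,\xi)$, the price $\rho$ *implements* the threshold function $\eta\in[0,1]^{T-1}$ if the rules are DIC at $\rho$ and, for all $t<T$ and $h$,

$$B^\rho_t(\theta|h)\le\rho_t\ \text{ for }\theta\le\eta_t,\qquad B^\rho_t(\theta|h)\ge\rho_t\ \text{ for }\theta\ge\eta_t.$$

With $\eta_T=1$, it is then optimal to exit at the first $t$ with $\theta_t\le\eta_t$.

## 5 Characterization of Incentive Compatibility

Fix $\alpha$. Define the *potential functions* $\beta_{S,t},\beta_{\bar S,t}$ and the *potential gap* $Y_t$ backward from $Y_T=0$ by

$$\beta_{S,t}(\theta|h)=\int_0^\theta\dot v_t(y,y|h)\,dy,\qquad Y_t(\theta|h)=\int_0^\theta\dot E_t\beta_{\bar S,t+1}(y|h)\,dy,\qquad \beta_{\bar S,t}=\beta_{S,t}+Y_t.\tag{7}$$

By (1), all three are bounded, Lipschitz and non-decreasing. Integration by parts shows that $\beta_{S,t}$ and $\beta_{\bar S,t}$ are the potential functions in Proposition 3 of Zhang and Zhu (2019), with base state $0$. The gap $Y_t$ is the information rent that the current state earns through later periods if the agent stays until $T$. Their payment rules are

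$$\xi_t(h\theta)=\beta_{S,t}(\theta|h)-v_t(\theta,\theta|h),\qquad \phi_t(h\theta)=(\beta_{\bar S,t}-E_t\beta_{\bar S,t+1})(\theta|h)-v_t(\theta,\theta|h).\tag{8}$$

For a function $w(\theta,r|h)$, let

$$M[w](\theta,r|h)=\int_r^\theta\big(\dot w(y,y|h)-\dot w(y,r|h)\big)\,dy.\tag{9}$$

The inequality $M[w]\ge0$ is integral monotonicity.

We say that $Y$ is *autonomous* if two things hold for each $t<T$. First, the number $\bar y_t=Y_t(1|h)$ does not depend on $h$. Second, there is a Borel transition kernel $\Pi_t$ on $[0,\bar y_t]$ such that, at every $(\theta|h)$, the law of $Y_{t+1}$ for a truthful agent is $\Pi_t(\cdot\,|Y_t(\theta|h))$. In that case we put $\bar y_T=0$ and define the value of an American put on this chain with strikes $\rho$:

$$p^\rho_T=0,\qquad p^\rho_t(y)=\max\Big\{\rho_t-y,\ \int p^\rho_{t+1}\,d\Pi_t(\cdot|y)\Big\}.\tag{10}$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold. There exist $\phi,\xi$ such that $(\alpha,\phi,\xi)$ is uniformly DIC if and only if the following conditions hold.*

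*(i) $M[v_t]\ge0$ for all $t$.*

*(ii) The potential gap $Y$ is autonomous.*

*(iii) For all $t<T$ and all $h,\theta,r,\rho$,*

$$M[v_t+P_t\beta_{\bar S,t+1}](\theta,r|h)\ \ge\ P_t[p^\rho_{t+1}(Y_{t+1})](\theta,r|h)-P_t[p^\rho_{t+1}(Y_{t+1})](\theta,\theta|h).\tag{11}$$

*In that case the payments (8) are uniformly DIC and give $V^\rho_t=\beta_{\bar S,t}+p^\rho_t(Y_t)$. Under any other uniformly DIC payments, the total $\sum_{t<\tau}\phi_t+\xi_\tau$ differs from that under (8), on every report path, by a constant that depends only on the exit date $\tau$.*

*Proof.* See Appendices A and B. ∎

All three conditions involve only the allocation rule. The allocations may depend on the whole history, but the agent's exit problem cannot. It must be the exercise of a put on a one-dimensional Markov chain.

**Remark 1.** With the potentials (7), the sufficient condition of Zhang and Zhu falls under the case $Y\equiv0$ of Theorem 1. Hypothesis (ii) of their Proposition 2 contains an infimum over horizons $\tau\ge t$. Taking $\tau=t$ and using $\rho_T=0$, it requires both $b=\beta_{S,t}$ and $b=\beta_{\bar S,t}$ to satisfy

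$$b(r|h)-b(\theta|h)\le v_t(r,r|h)-v_t(\theta,r|h).$$

By Lemma 2, both then have derivative $\dot v_t(\theta,\theta|h)$ almost everywhere, so $Y_t\equiv0$. The inequality for $\beta_{S,t}$ is (i). Their hypothesis at $\tau=T$ makes the left side of (11) non-negative. When $Y\equiv0$, (ii) is trivial and the right side of (11) vanishes. So their condition applies only when the current state earns no future information rent, while Theorem 1 has no such restriction.

For general endogenous dynamics, (11) is a family of inequalities indexed by the later prices. The next result gives a version without prices. Let $\Phi_t(y|\theta,r,h)=P_t[\mathbf 1\{Y_{t+1}\le y\}](\theta,r|h)$.

**Corollary 1.** *Suppose that (i) and (ii) hold. Then (iii) holds if, for all $t<T$ and $h,\theta,r$,*

$$M[v_t+P_t\beta_{\bar S,t+1}](\theta,r|h)\ge\int_0^{\bar y_{t+1}}\big(\Phi_t(y|\theta,r,h)-\Phi_t(y|\theta,\theta,h)\big)^+dy.\tag{12}$$

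*If the two distributions in (12) are always ordered by first-order stochastic dominance, in either direction, then (12) is also necessary.*

**Corollary 2.** *There exist $\phi,\xi$ under which every threshold function is implemented by some posted price if and only if (i)–(iii) hold and every $Y_t$ is history-free. In that case, under (8), $\eta$ is implemented by the price defined backward by*

$$\rho_t=Y_t(\eta_t)+\int p^\rho_{t+1}\,d\Pi_t(\cdot|Y_t(\eta_t)).\tag{13}$$

*Proofs.* See Appendix C. ∎

### 5.1 Exogenous Dynamics

Define the *one-step gap*

$$D_t(\theta|h)=\int_0^\theta\dot E_t\beta_{S,t+1}(y|h)\,dy.$$

Under exogenous dynamics it depends on the allocation rule only through $\alpha_{t+1}$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and the dynamics are exogenous. The following are equivalent.*

*(a) There exist $\phi,\xi$ such that $(\alpha,\phi,\xi)$ is uniformly DIC.*

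*(b) There exist $\phi,\xi$ under which every threshold function is implemented by some posted price.*

*(c) $M[v_t]\ge0$ for all $t$, and for all $t<T$,*

$$M[v_t+P_t\beta_{S,t+1}]\ge0\qquad\text{and}\qquad D_t\text{ is history-free}.$$

*Proof.* See Appendix D. ∎

The first two conditions in (c) are integral monotonicity over one and two periods. To read the third, let $I_{t+1}=-\dot F_{t+1}/f_{t+1}$ be the impulse response, where $F_{t+1}$ is the distribution function of the next state. The condition says that

$$\mathbb E\big[I_{t+1}\,\dot u_{t+1}(\theta_{t+1},\alpha_{t+1})\ \big|\ \theta_1,\dots,\theta_t\big]$$

depends only on $\theta_t$, up to null sets of $\theta_t$. Tomorrow's allocation may thus depend on today's report. It may depend on older reports only in ways that cancel in this average.

A restriction of the same kind holds when incentive compatibility is required at just one price.

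**Theorem 3.** *Suppose that Assumptions 1–3 hold and the dynamics are exogenous. Fix $(\alpha,\phi,\xi)$ satisfying (5). There is a Borel set $\mathcal N\subset\mathbb R^{T-1}$ of Lebesgue measure zero with the following property. If the rules are DIC at $\rho\notin\mathcal N$, then there is a threshold function $\eta$ such that, for all $t<T$ and all $h\in\prod_{j<t}(\eta_j,1]$,*

$$B^\rho_t(\theta|h)\le\rho_t\ \text{ for }\theta<\eta_t,\qquad B^\rho_t(\theta|h)>\rho_t\ \text{ for }\theta>\eta_t.$$

*In particular, $\tau^*=\min\{t:\theta_t\le\eta_t\}$ almost surely.*

*Proof.* See Appendix E. ∎

The set $\mathcal N$ depends on the payments. A history-dependent exit rule may be implementable with payments designed for it. Those payments then support history-dependent exit only on a null set of prices.

## 6 Principal's Optimal Mechanism Design

Under exogenous dynamics and a utility that is linear in the allocation, the requirement that $D_t$ be history-free is a linear constraint on $\alpha_{t+1}$. With quadratic costs, the principal's problem becomes a projection.

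### 6.1 Case Study

Let $T\ge3$, $A_t=[0,2]$ and $u_t(\theta,a)=\delta^t(1+\theta)a$, where $0<\delta\le1$. The principal pays the transfers and bears the cost $\delta^ta^2/2$. The first state is uniform, and

$$f(z|\theta)=1+\lambda(1-2z)(1-2\theta),\qquad 0<\lambda\le1/5.\tag{14}$$

(The case $\lambda=1$ is the kernel in Example 6 of Pavan, Segal and Toikka 2014.) The impulse response is $I(\theta,z)=\omega(z)/f(z|\theta)$, where $\omega(z)=2\lambda z(1-z)$.

Fix $\eta\in[0,1)^{T-1}$ and let $\tau=\min\{t:\theta_t\le\eta_t\}$. The principal maximizes her expected payoff over mechanisms that implement $\eta$ and satisfy the participation constraint $V_1^\rho\ge0$. Define

$$m_t=(1-\theta_1)\prod_{j=2}^tI(\theta_{j-1},\theta_j),\qquad \bar m_t(\theta)=\mathbb E[m_t\mid\theta_t=\theta,\ \tau\ge t],$$

and the two allocation rules

$$\alpha^*_t=1+\theta_t-m_t,\qquad\qquad \bar\alpha_1=\alpha_1^*,\quad \bar\alpha_{t+1}=1+\theta_{t+1}-I(\theta_t,\theta_{t+1})\,\bar m_t(\theta_t).$$

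The rule $\alpha^*$ is the usual maximizer of dynamic virtual surplus, so part (a) below is the standard benchmark.

**Proposition 1.** *In this environment:*

*(a) If the payments may be designed for $\eta$, then $\alpha^*$ is optimal.*

*(b) Among uniformly DIC mechanisms, $\bar\alpha$ is optimal. The principal's loss relative to (a) is*

$$\frac12\sum_{t=2}^{T-1}\delta^{t+1}\,\mathbb E\Big[\mathbf 1\{\tau>t\}\,I(\theta_t,\theta_{t+1})^2\big(m_t-\bar m_t(\theta_t)\big)^2\Big]>0.$$

*(c) Fix $\alpha^*$ and any payments satisfying (5). Consider the prices at which these rules are DIC and, for some $2\le s<T$, both $\{\tau^*=s\}$ and $\{\tau^*>s\}$ have positive probability. These prices form a null set.*

*Proof.* See Appendix F. ∎

By part (c), maximizing virtual surplus and then steering exit with a posted price fails at almost every price that induces selective exit after the first period. Part (b) gives the best repair: replace the inherited distortion $m_t$ by its conditional mean given the current state and survival.

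**Remark 2.** Exogeneity cannot be dropped from Theorem 2. Let $T\ge3$ and let $x_t$ follow (14). Take $A_t=[0,4]$, $u_t=\delta^t\theta a$ and $\theta_t=\Psi(x_t,a_{t-1})$, where $\Psi(x,a)=x+ax(1-x)/16$ and $a_0=0$. To the report $\Psi(x,a_{t-1})$, assign the allocation $(1+x)/\partial_x\Psi(x,a_{t-1})$.

This allocation increases in the report, so (i) holds. We get $\beta_{S,t}=\delta^t(x_t+x_t^2/2)$. Since (14) is affine in the current state, $Y_t$ is a positive multiple of $x_t$ for $t<T$, which gives (ii). Reports do not affect the law of $x_{t+1}$, so (11) reduces to $M[v_t]\ge0$. The rule therefore admits uniformly DIC payments. But $Y_2$ is not history-free as a function of $\theta_2$, so statement (b) of Theorem 2 fails by Corollary 2.

## 7 Conclusion

Under Assumptions 1–3, we have characterized when the exit decision can be left to a posted price without disturbing truthful reporting. The potential gap must be a Markov chain, and the payments of Zhang and Zhu are then the only ones that work, up to their timing and constants depending on the exit date. For exogenous dynamics the test involves two consecutive periods. For endogenous dynamics, we have reduced (11) to an equivalent condition without prices only in the ordered case of Corollary 1. Theorem 3 is proved only for exogenous dynamics. All the arguments rely on exit regions being nested, so multidimensional states would need a different method.

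## Appendix

### A Three Lemmas

**Lemma 3.** *Fix $\rho$ and $t<T$. Suppose that (5) holds at all dates and that (6) holds at $\rho$ at all dates $j\ge t$. Then $B^\rho_t$ and $Y_t-B^\rho_t$ are continuous and non-decreasing.*

*Proof.* By Lemma 2, $S_j-\beta_{S,j}$ does not depend on its last argument. Also by Lemma 2, $B^\rho_t$ is Lipschitz with derivative $\dot E_tV^\rho_{t+1}$ almost everywhere. By (1) and (7), it suffices to show that $V^\rho_{t+1}$ and $\beta_{\bar S,t+1}-V^\rho_{t+1}$ are non-decreasing.

This is clear for $t+1=T$. Otherwise, up to terms that do not depend on the last argument, these functions are

$$\beta_{S,t+1}+\max\{\rho_{t+1},B^\rho_{t+1}\}\qquad\text{and}\qquad\min\{Y_{t+1}-\rho_{t+1},\ Y_{t+1}-B^\rho_{t+1}\}.$$

Backward induction completes the proof. ∎

Let $h\in H_{t-1}$ and let $J$ be an interval. Call a bounded Borel function $G$ on $H_{t+1}$ *neutral at $h$ on $J$* if

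$$E_tG(\theta|h)-E_tG(\theta'|h)=\int_{\theta'}^\theta\dot E_tG(y|h)\,dy\qquad(\theta',\theta\in J).$$

Call it *neutral* if this holds at every $h$ on $[0,1]$. Constants are neutral. Neutrality is preserved by linear combinations and, by dominated convergence, by bounded pointwise limits. Under exogenous dynamics every history-free function is neutral, because $P_tG(\theta,r|h)$ then does not depend on $r$.

**Lemma 4.** *Let $G$ be neutral at $h$ on $J$. Suppose that for each $r\in J$ the function $G(\cdot|hr)$ is either a.e. non-negative or a.e. non-positive. Then the sign ($-$, $0$ or $+$) of $E_tG(\cdot|h)$ is constant on $J$.*

*Proof.* The function $g=E_tG(\cdot|h)$ is absolutely continuous on $J$. By (1) and the sign hypothesis, $|g'|\le L\,E_t|G|=L|g|$ a.e. By Gronwall's inequality, $g$ vanishes either everywhere or nowhere on $J$. In the second case its sign is constant by continuity. ∎

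Call a Borel set $Z\subset H_s$ *admissible* if both of the following hold:

- each section $Z(h)=\{\theta:h\theta\in Z\}$ is a lower interval of $[0,1]$, possibly empty;
- for each $t<s$, the function $E_{t+1}\cdots E_{s-1}\mathbf 1_Z$ on $H_{t+1}$ is neutral.

For $t=s-1$ the product of operators is the identity. The sets $\emptyset$ and $H_s$ are admissible. We write $|\cdot|$ for length.

**Lemma 5.** *If $Z,Z'\subset H_s$ are admissible, the sign of $|Z(h)|-|Z'(h)|$ is the same for all $h\in H_{s-1}$.*

*Proof.* We show by downward induction on $t$ that the sign depends only on the first $t$ reports. This is trivial for $t=s-1$. Suppose it holds for some $t\ge1$, and denote the sign by $\operatorname{sg}(hr)$, where $hr\in H_t$.

The function $G=E_{t+1}\cdots E_{s-1}(\mathbf 1_Z-\mathbf 1_{Z'})$ is neutral. Lower intervals are nested. Hence $G(\cdot|hr)$ is a.e. non-negative, zero or non-positive according as $\operatorname{sg}(hr)$ is $+$, $0$ or $-$. Since densities are positive, $E_tG(r|h)$ has exactly the sign $\operatorname{sg}(hr)$. By Lemma 4, this sign does not depend on $r$. ∎

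### B Proof of Theorem 1

For given payments, let $N_t$ be the value of a truthful agent who stays until $T$:

$$N_T=S_T,\qquad N_t(\theta|h)=v_t(\theta,\theta|h)+\phi_t(h\theta)+E_tN_{t+1}(\theta|h).$$

Choose $R\ge\max_t\sup|N_t-S_t|$. Since $V^\rho\ge N$, we have $B^\rho_j\ge-R$ for all $\rho$. So $\rho_j=-R$ makes continuing optimal at date $j$, whatever the other prices are. For $\rho^-=(-R,\dots,-R)$ we get $V^{\rho^-}_t=N_t$ and $B^{\rho^-}_t=N_t-S_t$.

In Steps 1–4 the rules are uniformly DIC, so (5) and (6) hold.

*Step 1: the set $\{B^\rho_s\le b\}\subset H_s$ is admissible for all $s<T$, $\rho$ and $b\in\mathbb R$.*

Its sections are lower intervals by Lemma 3. Fix $t<s$. For any two prices $\rho$ and $\rho'$, apply Lemma 2 to $U^\rho_t$ and $U^{\rho'}_t$ and subtract. This shows that $V^{\rho'}_{t+1}-V^\rho_{t+1}$ is neutral.

Since $B_s^\rho$ depends only on later prices, we may assume that $\rho_s=b$ and that $\rho_j=-R$ for $t<j<s$. Let $\rho'$ be obtained by raising $\rho_s$ to $b+\varepsilon$. Then

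$$\frac{V^{\rho'}_{t+1}-V^\rho_{t+1}}{\varepsilon}=E_{t+1}\cdots E_{s-1}\,\frac{\max\{b+\varepsilon,B^\rho_s\}-\max\{b,B^\rho_s\}}{\varepsilon}.$$

The last fraction lies in $[0,1]$ and tends to $\mathbf 1\{B^\rho_s\le b\}$ as $\varepsilon\downarrow0$. Neutrality passes to the limit.

*Step 2: the range of $Y_t(\cdot|h)$ does not depend on $h$, and there are functions $\sigma_t$ on $H_{t-1}$ and constants $\kappa_t$, with $\kappa_T=0$, such that*

$$S_t(\theta|h)=\beta_{S,t}(\theta|h)+\sigma_t(h),\qquad N_t(\theta|h)=\beta_{\bar S,t}(\theta|h)+\sigma_t(h)+\kappa_t.\tag{15}$$

The first identity is Lemma 2. At $\rho^-$, Lemma 2 gives $N_t'(\theta|h)=\dot v_t(\theta,\theta|h)+\dot E_tN_{t+1}(\theta|h)$ a.e. By backward induction, $N_t-\beta_{\bar S,t}$ does not depend on $\theta$. Hence, for $t<T$,

$$B^{\rho^-}_t(\theta|h)=Y_t(\theta|h)+\kappa_t(h)$$

for some function $\kappa_t$.

Let $Z=\{B^{\rho^-}_t\le b\}$. Then $|Z(h)|=0$ if $b<\kappa_t(h)$, and $|Z(h)|>0$ if $b>\kappa_t(h)$. Lemma 5 with $Z'=\emptyset$ shows that $\kappa_t$ is constant. Next, $|Z(h)|=1$ if and only if $b\ge Y_t(1|h)+\kappa_t$. Lemma 5 with $Z'=H_t$ shows that $Y_t(1|h)$ is constant.

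Since $\kappa_t$ is constant, Step 1 also shows that every set $\{Y_t\le y\}$ is admissible.

*Step 3: if $Y_t(\theta|h)=Y_t(\theta'|h')$, then $B^\rho_t(\theta|h)=B^\rho_t(\theta'|h')$.*

Let $y$ be the common value of $Y_t$, and suppose that $B^\rho_t(\theta|h)<b<B^\rho_t(\theta'|h')$. Put

$$\varepsilon=b-B^\rho_t(\theta|h),\qquad Z=\{Y_t\le y+\varepsilon\},\qquad Z'=\{B^\rho_t\le b\}.$$

By Lemma 3, $B_t^\rho(z|h)\le B_t^\rho(\theta|h)+(Y_t(z|h)-y)^+$ for all $z$. Hence $Z(h)\subset Z'(h)$.

At $h'$, a relative neighborhood of $\theta'$ lies in $Z(h')$ and outside $Z'(h')$. Both sets are lower intervals, so $|Z(h')|>|Z'(h')|$. This contradicts Lemma 5. The reverse inequality is excluded by symmetry.

*Step 4: $Y$ is autonomous.*

The kernel $\Pi_{T-1}$ is trivial because $Y_T=0$. For $t\le T-2$, take $\rho_{t+1}=b+\kappa_{t+1}$ and $\rho_j=-R$ for $t+1<j<T$. By (15), $V^\rho_{t+1}=N_{t+1}+(b-Y_{t+1})^+$. Therefore

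$$B^\rho_t=Y_t+\kappa_t+E_t(b-Y_{t+1})^+.$$

By Step 3, for every $b$, the last term depends on $(\theta|h)$ only through $Y_t(\theta|h)$. Its right derivative in $b$ is the distribution function of $Y_{t+1}$. So the law of $Y_{t+1}$ depends only on $Y_t$. To obtain a Borel kernel $\Pi_t(\cdot|y)$, fix one history $h$ and use the least $\theta$ with $Y_t(\theta|h)=y$.

*Step 5: the incentive constraints.*

Now let the payments be any that satisfy (15), and let $Y$ be autonomous. Backward induction in (3) and (10) gives

$$V^\rho_t=N_t+p^{\rho-\kappa}_t(Y_t).$$

Put $w=v_t+P_t\beta_{\bar S,t+1}$ and $G=p^{\rho-\kappa}_{t+1}(Y_{t+1})$, and suppress $h$. By (2) and (15),

$$\begin{aligned}U^S_t(\theta,r)&=S_t(r)+v_t(\theta,r)-v_t(r,r),\\ U^\rho_t(\theta,r)&=N_t(r)+w(\theta,r)-w(r,r)+P_tG(\theta,r).\end{aligned}$$

By (7) and (15), $S_t'(y)=\dot v_t(y,y)$ and $N_t'(y)=\dot w(y,y)$ a.e. Hence

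$$\begin{aligned}U^S_t(\theta,\theta)-U^S_t(\theta,r)&=M[v_t](\theta,r),\\ U^\rho_t(\theta,\theta)-U^\rho_t(\theta,r)&=M[w](\theta,r)+P_tG(\theta,\theta)-P_tG(\theta,r).\end{aligned}$$

Thus (5) is equivalent to (i). At each date, (6) for all prices is equivalent to (11) for all prices.

*Step 6: conclusion.*

Steps 2, 4 and 5 prove necessity. The payments (8) satisfy (15) with $\sigma=\kappa=0$, so Step 5 and Lemma 1 prove sufficiency and the formula for $V^\rho$.

Finally, by (15), any uniformly DIC payments exceed (8) by $\sigma_t$ upon stopping and by $(\sigma_t+\kappa_t)-(\sigma_{t+1}+\kappa_{t+1})$ upon continuing. Along a path with exit at $\tau$, these differences sum to the constant $\sigma_1+\kappa_1-\kappa_\tau$. ∎

### C Proofs of Corollaries 1 and 2

*Corollary 1.* Use the payments (8) and argue backward in $t$. At $t=T-1$ the right sides of (11) and (12) are both zero. Let $t<T-1$, and suppose that (11) holds at all later dates. By Step 5, Lemma 3 applies at $t+1$. Since

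$$p^\rho_{t+1}(Y_{t+1})=\max\{\rho_{t+1},B^\rho_{t+1}\}-Y_{t+1},$$

the function $p^\rho_{t+1}$ is non-increasing and $1$-Lipschitz on $[0,\bar y_{t+1}]$. Integrating by parts, the right side of (11) equals

$$\int_0^{\bar y_{t+1}}\big(-(p^\rho_{t+1})'(y)\big)\big(\Phi_t(y|\theta,r,h)-\Phi_t(y|\theta,\theta,h)\big)\,dy.$$

This is at most the right side of (12), which proves sufficiency.

For necessity, let $t<T-1$. The price $\rho=0$ gives $p^\rho_{t+1}=0$. Raising only $\rho_{t+1}$ to $\bar y_{t+1}$ gives $p^\rho_{t+1}(y)=\bar y_{t+1}-y$. So (11) implies (12) with the positive part taken outside the integral. For ordered distributions the two expressions coincide. ∎

*Corollary 2.* Suppose that (i)–(iii) hold and $Y$ is history-free. Under (8),

$$B^\rho_t=Y_t+\int p^\rho_{t+1}\,d\Pi_t(\cdot|Y_t).$$

This function is history-free, and it is non-decreasing by Lemma 3. Formula (13) sets $\rho_t=B^\rho_t(\eta_t)$, so $\rho$ implements $\eta$.

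Conversely, suppose that under fixed payments each $\eta$ is implemented by a price $\rho(\eta)$. Taking all thresholds equal to $1$ gives (5). Definition 2 also gives

$$\rho_t(\eta)=B^{\rho(\eta)}_t(\eta_t|h)\qquad\text{for every }h.$$

By backward induction, $\rho_t(\eta)$ depends only on $\eta_t,\dots,\eta_{T-1}$. So $U^{\rho(\eta)}_t$ and $B^{\rho(\eta)}_t$ do not depend on $\eta_1,\dots,\eta_t$. Varying $\eta_t$ shows that $B_t^{\rho(\eta)}$ is history-free. Taking $\eta_t=0$ shows that (6) holds at every $\rho(\eta)$. By Lemma 3, $B_t^{\rho(\eta)}$ is continuous.

Now let $\rho$ be arbitrary. We choose $\eta$ backward so that each $V^\rho_t-V^{\rho(\eta)}_t$ is constant. This holds at $T$. If the difference at $t+1$ is a constant $k$, then $B^\rho_t=B^{\rho(\eta)}_t+k$. Choose $\eta_t$ so that $B^\rho_t(\eta_t)$ is the point of the range of $B^\rho_t$ nearest to $\rho_t$. Then $\max\{\rho_t,B^\rho_t\}$ differs by a constant from

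$$\max\{B^\rho_t(\eta_t),B^\rho_t\}=k+\max\{\rho_t(\eta),B^{\rho(\eta)}_t\},$$

which completes the induction.

Each $U^\rho_t-U^{\rho(\eta)}_t$ is therefore constant. So (6) holds at $\rho$, and $B_t^\rho$ is history-free. The rules are uniformly DIC, and Theorem 1 gives (i)–(iii). Finally, $Y_t=B^{\rho^-}_t-\kappa_t$ is history-free. ∎

### D Proof of Theorem 2

By (7),

$$Y_t(\theta|h)=D_t(\theta|h)+\int_0^\theta\dot E_tY_{t+1}(y|h)\,dy.$$

Under exogenous dynamics, the last term is history-free whenever $Y_{t+1}$ is. By backward induction, all $Y_t$ are history-free if and only if all $D_t$ are.

Suppose that they are. Since $D_t$ is non-decreasing, for $\theta'<\theta$ we have

$$0\le E_tY_{t+1}(\theta)-E_tY_{t+1}(\theta')\le Y_t(\theta)-Y_t(\theta').$$

If $Y_t(\theta)=Y_t(\theta')$, the two laws of $Y_{t+1}$ are stochastically ordered and have equal means, so they coincide. Thus (ii) holds. Moreover, $P_tG$ does not depend on the report when $G$ is history-free. So the right side of (11) is zero, and its left side equals $M[v_t+P_t\beta_{S,t+1}]$.

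Hence (c) holds if and only if (i)–(iii) hold and $Y$ is history-free. By Corollary 2, (b) and (c) are equivalent. By Theorem 1, they imply (a).

It remains to show that (a) makes $Y$ history-free. For $s<T$, the sets $\{Y_s\le y\}$ are admissible by Step 2 of Appendix B. Under exogenous dynamics the sets $\{\theta_s\le q\}$ are admissible too, because the functions in the definition are history-free. Lemma 5, applied for all $q$, shows that the length of $\{\theta:Y_s(\theta|h)\le y\}$ does not depend on $h$. A continuous non-decreasing function is determined by these lengths. ∎

### E Proof of Theorem 3

Let $K$ be the set of prices at which the rules are DIC. It is closed, because $V^\rho$ is $1$-Lipschitz in $\rho$ for the supremum norm.

*Step 1: continuation sets.* Let $\rho\in K$ and

$$\Gamma_t(h)=\{\theta:B_t^\rho(\theta|h)>\rho_t\}.$$

By (4) and (5), $V^\rho_t$ and $S_t$ are upper envelopes of uniformly Lipschitz functions. Thus $g_t=V^\rho_t-S_t-\rho_t\ge0$ is Lipschitz, and $\Gamma_t(h)=\{g_t(\cdot|h)>0\}$ is relatively open. On each component of $\Gamma_t(h)$, Lemma 2 applies to $U_t^\rho$ and gives $g_t'=\dot E_tV^\rho_{t+1}$ a.e. Outside $\Gamma_t(h)$, $g_t'=0$ a.e.

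By (1) and backward induction, $g_t$ and $V^\rho_t$ are non-decreasing. Hence $\Gamma_t(h)$ is an upper interval.

*Step 2: the null set.* For $s<T$, let $d_s\in\mathbb R^{T-1}$ have its first $s$ coordinates equal to $1$ and the others equal to $0$. Let $\mathcal N_s$ be the set of $\rho\in K$ such that $\rho+\varepsilon d_s\notin K$ for all sufficiently small $\varepsilon>0$.

This set is Borel, because for integers $m>n$ the set of $\rho$ such that $\rho+[1/m,1/n]d_s$ meets $K$ is closed. On each line parallel to $d_s$, its points are isolated from the right in $K$, so there are only countably many. By Fubini's theorem, $\mathcal N=\bigcup_s\mathcal N_s$ is null.

*Step 3: survival probabilities are neutral.* Fix $\rho\in K\setminus\mathcal N$ and $t<s<T$. Choose $\varepsilon_n\downarrow0$ with $\rho^n=\rho+\varepsilon_nd_s\in K$. The quotient $(V^{\rho^n}_j-V^\rho_j)/\varepsilon_n$ lies in $[0,1]$ and vanishes for $j>s$. For $j\le s$, by (3), it equals $1$ outside $\Gamma_j$. At a point of $\Gamma_j$ it eventually equals $E_j$ applied to the next quotient. By backward induction, the quotient at $t+1$ converges pointwise to $1-G$, where

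$$G(z|hr)=\Pr\big(\theta_j\in\Gamma_j(\theta_1,\dots,\theta_{j-1})\text{ for all }t<j\le s\ \big|\ (\theta_1,\dots,\theta_{t+1})=hrz\big).$$

Let $\theta'<\theta$ lie in $\Gamma_t(h)$. For large $n$, the continuation set at $\rho^n$ contains $\theta'$, and hence contains $[\theta',\theta]$ by Step 1. Applying Lemma 2 at both prices shows that $V^{\rho^n}_{t+1}-V^\rho_{t+1}$ is neutral at $h$ on $[\theta',\theta]$. Passing to the limit, $G$ is neutral at $h$ on $\Gamma_t(h)$.

*Step 4: the thresholds.* Use the convention $\inf\emptyset=1$, and set $\eta_1=\inf\Gamma_1$. Suppose that $\eta_1,\dots,\eta_{s-1}$ have the required property. If one of them equals $1$, the claim at date $s$ is vacuous.

Otherwise, call a history *surviving* if each of its coordinates exceeds the corresponding threshold. For surviving histories in $H_{s-1}$, let $q=\inf\Gamma_s$. We show by downward induction on $t$ that $q$ depends only on the first $t$ reports. This is trivial for $t=s-1$.

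Suppose it holds for some $t\ge1$. Fix a surviving $h\in H_{t-1}$ and $r_0\in(\eta_t,1]$. For $r\in(\eta_t,1]$, the function $G(\cdot|hr)$ of Step 3 agrees a.e. with $G_{q(hr)}$, where

$$G_x(z)=\Pr\big(\theta_j>\eta_j\text{ for }t<j<s,\ \theta_s>x\ \big|\ \theta_{t+1}=z\big).$$

For fixed $x$, the function $G_x$ is history-free, hence neutral. It is non-increasing in $x$. By full support, $E_tG_x$ is strictly decreasing in $x$.

Thus $G-G_{q(hr_0)}$ satisfies the hypotheses of Lemma 4 at $h$ on $(\eta_t,1]$. Its expectation vanishes at $r_0$, so it vanishes throughout. This gives $q(hr)=q(hr_0)$ and completes the downward induction. So $q$ is constant on surviving histories, and we take $\eta_s=q$. ∎

### F Proof of Proposition 1

*The objective.* Here $\dot E_tG(\theta|h)=\int G'(z|h\theta)\,\omega(z)\,dz$ for Lipschitz $G$. For any mechanism implementing $\eta$, Lemma 2 on $[0,\eta_t]$ and $[\eta_t,1]$ gives, a.e.,

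$$V_t'(\theta|h)=\delta^t\alpha_t(h\theta)+\mathbf 1\{\theta>\eta_t\}\int_0^1V_{t+1}'(z|h\theta)\,\omega(z)\,dz.\tag{16}$$

Iterating (16),

$$\mathbb EV_1=V_1(0)+\int_0^1(1-\theta)V_1'(\theta)\,d\theta=V_1(0)+\mathbb E\sum_{t\le\tau}\delta^tm_t\alpha_t.$$

The principal receives total surplus minus $\mathbb EV_1$, which equals

$$\frac12\,\mathbb E\sum_{t\le\tau}\delta^t\big[(\alpha^*_t)^2-(\alpha_t-\alpha^*_t)^2\big]-V_1(0).\tag{17}$$

Participation is equivalent to $V_1(0)\ge0$. Adding a common constant to $\phi_1$ and $\xi_1$ achieves $V_1(0)=0$ without affecting incentives.

*Bounds.* Since $\lambda\le1/5$,

$$0\le I\le\tfrac18,\qquad|\partial_\theta I|\le\tfrac1{16},\qquad|\partial_zI|\le\tfrac9{16},\qquad\int_0^1\omega\le\tfrac1{15}.$$

We have $\bar m_1(\theta)=1-\theta$. Because $f$ is affine in $\theta$, Bayes' rule gives, for $t\ge2$,

$$\bar m_t(z)=\mathbb E[m_{t-1}\mid\tau\ge t]\ I\big(\mathbb E[\theta_{t-1}\mid\tau\ge t],\,z\big).$$

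So $m_t$ and $\bar m_t$ take values in $[0,1]$ and are $1$-Lipschitz in $\theta_t$. It follows that both $\alpha=\alpha^*$ and $\alpha=\bar\alpha$ take values in $[0,2]$ and satisfy

$$\frac{\partial\alpha_t}{\partial\theta_t}\ge\frac7{16},\qquad\Big|\frac{\partial\alpha_j}{\partial\theta_t}\Big|\le\frac3{16}\quad(j>t).\tag{18}$$

By (9), $M[w]\ge0$ whenever $\dot w$ is non-decreasing in the report. Hence $M[v_t]\ge0$ for both rules.

Finally, for $|b|<1$, the derivative of $(1-\theta)/(1+b(1-2\theta))$ has the sign of $b-1<0$. So $m_j$ is non-increasing in $\theta_1$, and strictly decreasing when $\theta_2,\dots,\theta_j\in(0,1)$.

*Part (a).* By (17), it suffices to implement $\eta$ with $\alpha^*$. Take $\rho=0$ and $\xi$ from (8), so that (5) holds. Define $\phi_t$ backward so that

$$B_t(\theta|h)=\int_{\eta_t}^\theta\dot E_tV_{t+1}(y|h)\,dy.$$

Inductively, $V_t$ and $B_t$ are non-decreasing, the signs in Definition 2 are correct, and (16) holds. The slack in (6) is $M[v_t+P_tV_{t+1}]$. By (16) and (18), the derivative of $\dot v_t+\dot P_tV_{t+1}$ in the report is at least

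$$\delta^t\Big(\frac7{16}-\frac3{16}\sum_{k\ge1}15^{-k}\Big)>0.$$

So (6) holds at $\rho=0$, and $\eta$ is implemented.

*Part (b).* For $\bar\alpha$, (18) gives $M[v_t+P_t\beta_{S,t+1}]\ge0$ in the same way. Also $D_t$ is history-free, since $\bar\alpha_{t+1}$ depends only on $(\theta_t,\theta_{t+1})$. By Theorem 2, Theorem 1 and Corollary 2, the payments (8) are uniformly DIC and the price (13) implements $\eta$.

Let $\alpha$ be any rule that admits uniformly DIC payments. By Theorem 2, $\int(\alpha_{t+1}-\bar\alpha_{t+1})\,\omega(\theta_{t+1})\,d\theta_{t+1}$ is almost surely a function $g(\theta_t)$ of the current state alone. Since $\bar\alpha_{t+1}-\alpha^*_{t+1}=I(\theta_t,\theta_{t+1})(m_t-\bar m_t)$,

$$\begin{aligned}&\mathbb E\big[\mathbf 1\{\tau>t\}(\alpha_{t+1}-\bar\alpha_{t+1})(\bar\alpha_{t+1}-\alpha^*_{t+1})\big]\\&\qquad=\mathbb E\big[\mathbf 1\{\tau\ge t\}\,\mathbf 1\{\theta_t>\eta_t\}\,g(\theta_t)\,(m_t-\bar m_t(\theta_t))\big]=0.\end{aligned}$$

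By this orthogonality, $\bar\alpha$ minimizes each squared error in (17) among such rules, and the loss is as stated. It is positive because $m_2$ varies with $\theta_1$ given $\theta_2$.

*Part (c).* Let $K$ and $\mathcal N$ be as in Appendix E. For $2\le s<T$, let $W_s$ be the set of $\rho\in K\setminus\mathcal N$ with $\Pr(\tau^*=s)>0$ and $\Pr(\tau^*>s)>0$. It is Borel, since $B_t^\rho(\theta|h)$ is jointly Borel in $(\rho,h,\theta)$.

Fix $\rho\in W_s$, and now let $\eta$ denote its threshold function from Theorem 3. Then $\eta_j<1$ for $j<s$, and $0<\eta_s<1$. By Step 1 of Appendix E, (16) holds on surviving histories.

Choose surviving $h,h'\in(0,1)^{s-1}$ that differ only in the first report, which is larger in $h'$. Iterating (16) and using the monotonicity of $\alpha^*$ in $\theta_1$ gives

$$0<g_s'(\theta|h)<g_s'(\theta|h')\qquad\text{for a.e. }\theta\in(\eta_s,1).$$

Both $g_s(\cdot|h)$ and $g_s(\cdot|h')$ vanish at $\eta_s$.

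Raise $\rho_s$ alone by a small $\varepsilon>0$. Earlier continuation sets can only grow, so the agent still continues along $h$ and $h'$. The continuation set at date $s$ becomes $\{g_s>\varepsilon\}$, which has different lower endpoints at $h$ and $h'$. By Theorem 3, the new price is not in $K\setminus\mathcal N$.

So, on every line parallel to the $s$-th axis, each point of $W_s$ is isolated from the right in $W_s$. There are only countably many such points on each line, and $W_s$ is null by Fubini's theorem. The set in (c) is contained in $\mathcal N\cup\bigcup_sW_s$, which is null. ∎
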